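# Insertion-Deletion Codes with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maringer, Polyanskii, Vorobyev and Welter found the maximal asymptotic rate of binary codes correcting $\tau n$ adversarial insertions and deletions when the sender learns the outcome of each transmission before making the next one. We show that their rate is unattainable for every $0<\tau<1/2$ if the feedback is late by a single transmission. For this delay and $\tau\le 1/9$, we determine the maximal rate exactly. For every fixed delay $D\ge1$, we prove that the maximal rate is $1-h(\tau)-\tau\log(3/2-2^{-D-1})+O(\tau^2)$ as $\tau\to0$, and that it is at least $(1-2\tau)/(3D+2)$ for all $\tau<1/2$.

## 1 Introduction

Berlekamp [1] and Zigangirov [2] determined how much information can be sent over a binary channel with adversarial substitutions and noiseless feedback. The optimal rate is attained by an algorithm of Horstein [3]. Maringer, Polyanskii, Vorobyev and Welter [4] carried this result over to insertions and deletions. For a fraction $\tau$ of such errors, they proved that the maximal rate is

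$$
R_0(\tau)=\begin{cases}(1+\tau)\left(1-h\left(\frac{\tau}{1+\tau}\right)\right), & 0\le\tau\le\sqrt5-2,\\[2pt] (1-2\tau)\log\frac{1+\sqrt5}{2}, & \sqrt5-2<\tau\le\frac12,\end{cases}\tag{1}
$$

and zero for larger $\tau$. Since (1) is exact, a stronger theorem would need weaker assumptions. We examine the assumption that the feedback is instantaneous.

There is some reason to expect that it can be dropped. The converse in [4] uses only insertions. Con, Doron and Ribeiro [5] showed that the first expression in (1) is also the capacity of list decoding from insertions with no feedback at all. For substitutions, very little feedback already gives the optimal error threshold [6] and efficient list decoding at the optimal rate [7]. On the other hand, delay lowers the Shannon capacity of some finite-state channels [8].

For adversarial insertions and deletions with a fixed positive delay, we know of no earlier upper bound below (1). The only earlier lower bounds we know come from codes without feedback. These have positive rate for $\tau<\sqrt2-1$ [9], and a recent preprint shows that this threshold is sharp [10].

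### 1.1 Notation

All strings are binary, and concatenation is written by juxtaposition. A string $z$ has length $|z|$ and contains $|z|_a$ copies of the symbol $a$. We put $\bar a=1-a$. A string is *alternating* if no two adjacent symbols are equal, so a single symbol is alternating.

The least number of insertions and deletions turning a symbol $c$ into a string $y$ is denoted by $\Delta(c,y)$. It equals $|y|-1$ if $c$ occurs in $y$, and $|y|+1$ otherwise. We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $h$ for the binary entropy.

### 1.2 Problem statement

The sender holds a message $m\in\{1,\dots,M\}$ and transmits symbols $c_1,\dots,c_n$. An adversary, who knows the code and the message, replaces each $c_i$ by a possibly empty string $y_i$, subject to $\sum_i\Delta(c_i,y_i)\le\lfloor\tau n\rfloor$. The receiver sees only the concatenation $y_1\cdots y_n$ and must always recover $m$. The feedback has *delay* $D$ if

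$$c_i=c_i(m,y_1,\dots,y_{i-1-D}).$$

Let $R_D(\tau)$ be the upper limit of $n^{-1}\log M$ for the largest such codes. The model of [4] is the case $D=0$. Clearly $R_{D+1}(\tau)\le R_D(\tau)$.

A *strategy* is an encoder with delay $D$ for one message, defined for all $i\ge1$. A *history* of a strategy is a tuple $(y_1,\dots,y_i)$. It has *output* $y_1\cdots y_i$, *duration* $i$ and *cost* $e=\sum_{j\le i}\Delta(c_j,y_j)$. Given parameters $\mu\ge1$ and $0<\lambda\le1$, its *weight* is $\mu^i\lambda^e$.

### 1.3 Our contribution

Our main result is an exact formula for delay one. Put

$$\Lambda(\mu)=\frac{\mu(2-\mu)}{\mu^3-\mu^2+1}.$$

**Theorem 1.** *For $0<\tau\le1/9$,*
$$R_1(\tau)=\max_{5/3\le\mu<2}\ \{\log\mu+\tau\log\Lambda(\mu)\}.$$

For comparison, the first expression in (1) is the maximum of $\log\mu+\tau\log(2-\mu)$ over $1\le\mu<2$. At $\tau=0.1$, one symbol of delay lowers the rate from about $0.617$ to about $0.517$.

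We do not determine $R_1(\tau)$ for $1/9<\tau<1/2$, but we show that the loss persists on the whole interval.

**Theorem 2.** *For $D\ge1$ and $0<\tau<1/2$,*
$$\frac{1-2\tau}{3D+2}\le R_D(\tau)<R_0(\tau).$$
*If also $\tau\ge1/4$, then $R_D(\tau)\le0.56\,(1-2\tau)$, whereas $R_0(\tau)>0.69\,(1-2\tau)$.*

For small $\tau$ we find the effect of every fixed delay.

**Theorem 3.** *Fix $D\ge1$ and let $\rho_D=3/2-2^{-D-1}$. As $\tau\to0$,*
$$R_D(\tau)=1-h(\tau)-\tau\log\rho_D+O(\tau^2),$$
*where the implied constant depends on $D$.*

Since $R_0(\tau)=1-h(\tau)+\tau+O(\tau^2)$, the first symbol of delay costs $\log(5/2)$ bits per error in this regime. Each further symbol of delay lowers the rate again when $\tau$ is small enough.

The loss arises as follows. Suppose the sender transmits $01$ and the adversary deletes the $0$. The $1$ is sent before the sender can react. The receiver therefore gets a wrong symbol, as after an insertion, and the sender has also spent two channel uses. The sender can avoid this by changing symbols less often, but then conveys less information. Theorem 1 gives the optimal balance.

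Several tools are borrowed. The parameters $\mu,\lambda$ play the role of the two scaling factors in Horstein's algorithm. The three-message argument ending the proof of Lemma 4 is Berlekamp's [1]. Output test distributions are standard in capacity bounds, see [8]. Lemma 8 and Section 3.3 extend a calculation for first-order Markov codewords in [5, Lemma 3.2]. Section 4 uses capped exponential weights from online learning [12]. Adaptively chosen multipliers, and the separate treatment of a few leading messages, also appear in Zong's work on memoryless channels [11]. Our lower bounds are existence results, and we make no claim about efficiency.

### 1.4 Outline

Section 2 proves the upper bounds in Theorems 1 and 2. Section 3 proves the lower bounds, using an outer code that is analyzed in Section 4. Theorem 3 is proved in Section 5, and Section 6 concludes the paper.

## 2 Upper bound on $R_D(\tau)$

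### 2.1 Enforceable pairs

The adversary can build the output from left to right by three operations: *deliver* the next input symbol, *delete* it, or *insert* a symbol in front of it. The first two operations finish a transmission. A *position* is the result of finitely many operations. In every position, the next $D+1$ input symbols are already determined.

A *continuation* is a further finite sequence of operations. Its duration $i$ is the number of transmissions it finishes, and its cost $e$ is its number of insertions and deletions. Its output $z$ satisfies $\bigl||z|-i\bigr|\le e$.

Call $(\mu,\lambda)$ *enforceable* if for every $B$ there is a probability distribution $Q$ on $\{0,1\}^B$ with the following property. From every position of every strategy, there is a set of continuations with distinct outputs in $\{0,1\}^B$ and costs at most $B$, over which

$$\sum Q(z)\,\mu^i\lambda^e\ge\frac14.\tag{2}$$

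Increasing $\mu$ or $\lambda$ preserves this property.

Every pair with $\mu+\lambda\ge2$ is enforceable. Indeed, produce each symbol of $z$ by a delivery if possible, and by an insertion otherwise. For uniform $Q$, the sum in (2) is then $((\mu+\lambda)/2)^B$.

The first lemma turns enforceable pairs into a bound on the rate.

**Lemma 4.** *Let $\ell:[1,2)\to(0,1]$ satisfy $\ell(1)=1$, and suppose that all pairs $(\mu,\ell(\mu))$ are enforceable. Put $F(\sigma)=\sup_\mu\{\log\mu+\sigma\log\ell(\mu)\}$. Then*
$$R_D(\tau)\le\frac{1-2\tau}{1-2\sigma}\,F(\sigma)\qquad\text{for }0<\sigma\le\tau<\tfrac12.$$

The second lemma uses the delay to enforce pairs with $\mu+\lambda<2$.

**Lemma 5.** *Let $D\ge1$. The pair $(\mu,\lambda)$ is enforceable if there are $\gamma>0$ and $0<k<1$ with*
$$\mu(1+k)=2+\gamma,\qquad \lambda=\mu(k-\gamma),\tag{3}$$
$$k\le\lambda\mu,\qquad 3\gamma(1+3k)\le2(1-k).\tag{4}$$

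### 2.2 Upper bounds in Theorems 1 and 2

Define

$$
\ell(\mu)=\begin{cases}2-\mu,&1\le\mu<5/4,\\ 2-\mu-0.3(\mu-1)^2,&5/4\le\mu<5/3,\\ \Lambda(\mu),&5/3\le\mu<2.\end{cases}
$$

We check that $(\mu,\lambda)$ is enforceable for $\lambda=\ell(\mu)$. The first piece was treated above.

On the second piece, put $v=\mu-1$, $\gamma=0.3v$ and $k=(1-0.7v)/(1+v)$. Then (3) holds, and (4) becomes
$$13v+16v^2+3v^3\le17,\qquad 0.9(4-1.1v)\le3.4.$$
Both inequalities hold for $1/4\le v\le2/3$.

On the third piece, (3) holds with
$$k=\lambda\mu=\frac{\mu^2(2-\mu)}{\mu^3-\mu^2+1},\qquad\gamma=\frac{(2-\mu)(\mu^2-1)}{\mu^3-\mu^2+1}.$$
On $[5/3,2)$ the numerators decrease and the denominator increases. Hence $k\le25/77$ and $\gamma\le16/77$, which gives (4).

Thus Lemma 4 applies. To evaluate it, we use the identity

$$1-\mu^3\Lambda(\mu)=\frac{(\mu-1)(\mu^2+1)(\mu^2-\mu-1)}{\mu^3-\mu^2+1}.\tag{5}$$

We also use that the maximum of $\mu^j(a-b\mu)$ over $\mu>0$ is $\frac{a}{j+1}\bigl(\frac{ja}{(j+1)b}\bigr)^j$ for $a,b>0$.

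**The case $\tau\le1/9$.** The second piece of $\ell$ is concave. Its tangent at $1.63$ gives $\ell(\mu)\le2.4971-1.378\mu$, and so $\mu^9\ell(\mu)<20.4$ on that piece. The same bound is clear on the first piece. On the other hand,
$$(7/4)^9\Lambda(7/4)=(7/4)^9\cdot\tfrac{28}{211}>20.4.$$
For $\mu<5/3$ and $1/\tau\ge9$ it follows that $\mu^{1/\tau}\ell(\mu)<(7/4)^{1/\tau}\Lambda(7/4)$. Therefore $F(\tau)$ is attained on the third piece. Lemma 4 with $\sigma=\tau$ gives the upper bound in Theorem 1.

**Strict loss.** Let $\sigma\le\sqrt5-2$. The strictly concave function $\log\mu+\sigma\log(2-\mu)$ has maximum $R_0(\sigma)$, attained at $\mu=2/(1+\sigma)\in(5/4,2)$. The ratio $\ell(\mu)/(2-\mu)$ is at most $1$ everywhere and is bounded away from $1$ near this point. On the third piece this follows from $\mu^3-\mu^2+1-\mu=(\mu-1)^2(\mu+1)$. Hence $F(\sigma)<R_0(\sigma)$. Taking $\sigma=\min(\tau,\sqrt5-2)$ in Lemma 4 and using (1), we get $R_D(\tau)<R_0(\tau)$.

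**The case $\tau\ge1/4$.** On the second piece, the tangent at $1.45$ gives $\ell(\mu)\le2.33075-1.27\mu$, so $\mu^4\ell(\mu)<2.17$. On the other two pieces $\mu^4\ell(\mu)\le2$, using (5) for the third. Thus $2F(1/4)\le\frac12\log2.17<0.56$, and Lemma 4 gives the last bound of Theorem 2.

### 2.3 Proofs of lemmas

*Proof of Lemma 4.* The function $F$ is convex with values in $[0,1]$, so it is continuous for $\sigma>0$. We may therefore assume $\sigma<\tau$. Write $F=F(\sigma)$.

For every $s\ge0$, the pair $(\mu,\lambda)=(2^{F+\sigma s},2^{-s})$ is enforceable. Indeed, either $\mu\ge2$, or $\ell(\mu)\le\lambda$ by the definition of $F$.

Fix $B$ and a number $\theta$ with $\frac{1-2\tau}{1-2\sigma}<\theta<1$. Consider a code with $M$ messages and large length $n$. We attack it in stages. After $j$ stages we hold a nonempty set $\mathcal M_j$ of messages, each with a position. These positions have the same output of length $jB$, the same duration $I_j$ and the same cost $E_j$. Initially all messages are present. We stop as soon as $I_j\ge\theta n$.

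Put $\xi_j=E_j-\sigma I_j$. In the next stage use the pair with $s=\max(\xi_j,0)/B^2$. Sum (2) over $\mathcal M_j$ and choose an output $z$ with the largest total weight. Since $e\le B$ and $i\le2B$, some pair $(i,e)$ is shared for this $z$ by a set $\mathcal M_{j+1}$ with

$$|\mathcal M_{j+1}|\ge\frac{|\mathcal M_j|\,2^{-Fi+s(e-\sigma i)}}{4(B+1)(2B+1)}.$$

Let $\phi(\xi)=\max(\xi,0)^2/(2B^2)$. As $s=\phi'(\xi_j)$ and $|e-\sigma i|\le B$, we have $\phi(\xi_{j+1})\le\phi(\xi_j)+s(e-\sigma i)+\frac12$. Putting $b=\frac12+\log\bigl(4(B+1)(2B+1)\bigr)$, we obtain

$$\log|\mathcal M_j|\ge\log M-FI_j+\phi(\xi_j)-jb.\tag{6}$$

Throughout the attack, $I_j\le\theta n+2B<n$ and $|\mathcal M_j|\le M$. So (6) gives $\xi_j\le B\sqrt{2(n+jb)}$. Also $jB\le I_j+E_j\le2n+\xi_j$. For large $n$, these inequalities force the attack to stop at some $j\le3n/B$, with $\xi_j\le O_B(\sqrt n)$.

Let $r=n-I_j$ be the number of remaining transmissions. By the choice of $\theta$,
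$$E_j+r/2\le n/2-(1/2-\sigma)\theta n+O_B(\sqrt n)\le\lfloor\tau n\rfloor.$$

Suppose that $\mathcal M_j$ contains three messages. Repeatedly output the majority of their next symbols, by delivery where possible and by insertion otherwise. Continue until one message has finished its $r$ transmissions, say after $N$ steps.

At least two messages advance in each step. So one of the other two has made $p\ge N-r/2$ of its $r$ transmissions. Deliver its remaining $r-p$ symbols, and insert the same symbols at the end of the last transmission of the finished message. The two messages now have the same output, each at an additional cost of $N-p\le r/2$. This contradicts correct decoding.

Hence $|\mathcal M_j|\le2$, and (6) gives $\log M\le F\theta n+3bn/B+2B+1$. Let $n\to\infty$, then $B\to\infty$, and finally $\theta\downarrow\frac{1-2\tau}{1-2\sigma}$. ∎

*Proof of Lemma 5.* We define numbers $V_0(z),V_1(z)$ recursively, starting from $(1,1)$ at the empty string. Given $V(z)$, let $(u_0,u_1)$ solve
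$$V_a(z)=\mu(u_a+ku_{\bar a}),\qquad a=0,1,$$
and put
$$V_a(za)=u_a+\gamma u_{\bar a},\qquad V_{\bar a}(za)=u_a.$$

We claim that $V(z)$ is positive and that its larger entry is at most $(3+k)/(1+3k)$ times its smaller entry. This is equivalent to $u_0,u_1$ being positive with ratio between $1/3$ and $3$. In that case $V(za)$ is positive and its ratio is at most $1+3\gamma$. By (4), $1+3\gamma\le(3+k)/(1+3k)$, so the claim follows by induction.

By (3), the four entries of $V(z0)$ and $V(z1)$ add up to
$$(2+\gamma)(u_0+u_1)=V_0(z)+V_1(z).$$
Hence $Q=(V_0+V_1)/2$ is a probability distribution on the strings of each length.

The adversary produces a target string symbol by symbol. Let $a,b$ be the next two input symbols, which are determined because $D\ge1$.

- To output $a$, deliver $a$.
- To output $\bar a$ when $b=a$, insert $\bar a$.
- To output $\bar a$ when $b=\bar a$, delete $a$ and deliver $b$.

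The cost is at most one per output symbol. Let $\omega(z)$ be the weight of the continuation producing $z$, and let $a(z)$ be the next input symbol after it. Consider $\sum_{|z|=N}\omega(z)V_{a(z)}(z)$.

When $N$ increases by one, the term of $z$ is replaced by two terms. If $b=a$, their sum divided by $\omega(z)$ is
$$\mu(u_a+\gamma u_{\bar a})+\lambda u_{\bar a}=V_a(z).$$
If $b=\bar a$, then whatever the sender does after the deletion, this quotient is at least
$$\mu u_a+\lambda\mu^2u_{\bar a}\ge V_a(z).$$
So the sum is always at least $1$. Since $Q\ge V_a/2$ for both $a$, inequality (2) follows. ∎

## 3 Lower bound on $R_D(\tau)$

### 3.1 Reduction to a single block

Let $\mu>1$ and $\lambda\mu^2\le1$. For a strategy $f$ and $z\in\{0,1\}^B$, let $w_f(z)$ be the largest weight of a history of $f$ with output $z$.

In a history, call the first occurrence of $c_j$ in $y_j$ *genuine*. If there is none, call transmission $j$ *lost*. A history with output $z$, $g$ genuine symbols and $d$ lost transmissions has weight

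$$\mu^g\lambda^{B-g}(\lambda\mu)^d.\tag{7}$$

In particular, $\lambda^{B+1}\le w_f(z)\le\mu^B$, where the lower bound comes from the history of duration one. For the strategy that always sends $a$, we have
$$w_f(z)\le U_a(z):=\mu^{|z|_a}\lambda^{B-|z|_a}.$$

**Lemma 6.** *Let $\mu>1$ and $\lambda\mu^2\le1$. Suppose that for every $\varepsilon>0$ there are arbitrarily large $B$ with the following property. For each $s\in[0,1]$, some random strategy $f$ with delay $D$ satisfies*
$$U_0(z)^s\;\mathbb E\,w_f(z)\le\exp(\varepsilon B)\qquad\text{for all }z\in\{0,1\}^B.\tag{8}$$
*Then $R_D(\tau)\ge\log\mu+\tau\log\lambda$ for $0<\tau<1/2$.*

The resulting codes are deterministic. The proof is given in Section 4.

### 3.2 Feedback code for delay one

Put $\kappa=\lambda\mu^2$, so that $\lambda\le\kappa\le1$. Fix an infinite string $x$. Read a string $z$ from left to right, keeping a pointer $p$ into $x$ that starts at $1$.

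- A symbol equal to $x_p$ is a *match*. It has factor $\mu$ and advances the pointer.
- Any other symbol leaves the pointer in place. Its factor is $\lambda$ if $x_{p+1}=x_p$, and $\kappa$ otherwise.

Let $p(z)$ be the final pointer and $W(z)$ the product of the factors.

**Encoding procedure:** The strategy $f_x$ sends $c_1=x_1$ and
$$c_{i+1}=x_{p(y_1\cdots y_{i-1}c_i)}.$$
Thus it assumes that the unconfirmed symbol $c_i$ arrives intact, and sends the symbol under the pointer. This strategy has delay one.

The factors above are those of the attack in Lemma 5. The next lemma shows that no attack on $f_x$ does better.

**Lemma 7.** *For all $x$ and $z$, we have $w_{f_x}(z)\le W(z)$.*

Now let $5/3\le\mu<2$ and $\lambda=\Lambda(\mu)$. By (5), $\lambda\mu^3\le1$. Draw $x$ from the following second-order Markov chain. The first two symbols have distribution
$$\pi_{00}=\pi_{11}=\frac1{2\mu},\qquad\pi_{01}=\pi_{10}=\frac{\mu-1}{2\mu}.$$
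After $aa$, the next symbol is $a$ with probability $1/\mu$. After $a\bar a$, it is $a$ with probability $(1-\kappa)/\mu$.

**Lemma 8.** *For this chain, $\mathbb E\,W(z)=1$ for every $z$.*

*Proof of the lower bound in Theorem 1.* The chain of consecutive pairs is irreducible and symmetric under complementation. So for large $B$, with probability at least $1/2$, the numbers of zeros and ones differ by at most $\varepsilon B$ in every prefix of $x_1\cdots x_B$. Condition on this event. Lemmas 7 and 8 give $\mathbb E\,w_{f_x}(z)\le2$.

Let $z\in\{0,1\}^B$ contain $r$ ones. Its matches spell a prefix of $x$ with at most $r$ ones, so there are at most $2r+\varepsilon B$ of them. Hence
$$U_0(z)W(z)\le\mu^{B-r}\lambda^r\cdot\kappa^B(\mu/\kappa)^{2r+\varepsilon B}=(\lambda\mu^3)^{B-r}(\lambda\mu)^{-\varepsilon B}\le(\lambda\mu)^{-\varepsilon B}.$$

Taking a geometric mean of the two estimates, we get $U_0(z)^s\,\mathbb E\,w_{f_x}(z)\le2(\lambda\mu)^{-\varepsilon B}$ for all $s\in[0,1]$. Since $\varepsilon$ is arbitrary, Lemma 6 gives $R_1(\tau)\ge\log\mu+\tau\log\Lambda(\mu)$. ∎

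*Proof of Lemma 7.* We show by induction that every history satisfies
$$\mu^{i+1}\lambda^e\le W(y_1\cdots y_ic_{i+1}).$$
This suffices because the last factor is at most $\mu$. For $i=0$ both sides equal $\mu$.

For the inductive step, write $Y=y_1\cdots y_{i-1}$, $p=p(Y)$, $c=c_i$, $c'=c_{i+1}$, $y=y_i$ and $\Delta=\Delta(c,y)$. The encoding rule gives $W(Ycc')=\mu W(Yc)$. It is therefore enough to prove

$$W(Yyc')\ge\lambda^{\Delta}\,W(Ycc').\tag{9}$$

Recall that every factor lies between $\lambda$ and $\mu$.

Suppose first that $c$ does not occur in $y$, so that $|yc'|=\Delta$. If $x_p$ occurs in $yc'$, its first occurrence is a match. Otherwise $c'\ne x_p$, which forces $c'=x_{p+1}$, and every symbol of $yc'$ has factor $\kappa$. In both cases the factors of $yc'$ multiply to at least $\kappa\lambda^{\Delta-1}=\lambda^\Delta\mu^2$. This proves (9).

Now suppose that $c$ occurs in $y$, so that $|yc'|=\Delta+2$. It suffices to find two symbols of $yc'$ whose factors multiply to at least those of $cc'$.

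- If $c=x_p$, then $x_px_{p+1}$ is a subsequence of $yc'$, so there are two matches.
- If $c\ne x_p$ and $y$ begins with $c$, then $yc'$ begins with the same mismatch as $cc'$. It also contains a match, because $c'=x_p$.
- If $c\ne x_p$ and $y$ begins with $x_p$, then its first symbol is a match. When $x_{p+1}=c$, a second match follows. When $x_{p+1}=x_p$, the factors of $cc'$ are $\lambda$ and $\mu$, so any second symbol will do. ∎

*Proof of Lemma 8.* We show by induction on $|z|$ that
$$\mathbb E\bigl[W(z)\,\mathbf 1\{x_{p(z)}x_{p(z)+1}=ab\}\bigr]=\pi_{ab}.$$
The quantity $W(z)\mathbf 1\{p(z)=p\}$ depends only on $x_1,\dots,x_{p+1}$. So when the pointer advances, the new symbol follows the transition rule of the chain.

By symmetry, assume that the next symbol of $z$ is $0$. In units of $1/(2\mu)$, the new values are

$$
\begin{aligned}
00:&\quad\mu\cdot\tfrac1\mu=1,\\
01:&\quad\mu\left(1-\tfrac1\mu\right)=\mu-1,\\
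10:&\quad(\mu-1)(1-\kappa)+\kappa(\mu-1)=\mu-1,\\
11:&\quad(\mu-1)(\mu-1+\kappa)+\lambda=1.
\end{aligned}
$$

The last equality is equivalent to $\lambda=\Lambda(\mu)$. ∎

### 3.3 Feedback code for arbitrary delay

*Proof of the lower bound in Theorem 2.* Let $\mu>1$ solve $\mu^{3D+2}=\mu+1$, and let $\lambda=\mu^{-2}$. Then
$$\log\mu+\tau\log\lambda=(1-2\tau)\log\mu\ge\frac{1-2\tau}{3D+2},$$
so it suffices to verify (8). For $s\ge1/2$, the strategy that always sends $1$ works, since $U_0^sU_1\le1$.

Let $s<1/2$. With the pointer of Section 3.2, use the strategy $c_i=x_{p(y_1\cdots y_{i-1-D})}$. Call a match a *switch* if $x_{p+1}\ne x_p$.

A genuine symbol in $y_i$ is a match unless a switch occurs in $y_{i-D}\cdots y_{i-1}$. So each switch accounts for at most $D$ genuine symbols that are not matches. Put $A=(\mu/\lambda)^D=\mu^{3D}$. By (7), $w_f(z)\le W'(z)$, where $W'$ has the factor $\lambda$ for a mismatch, $A\mu$ for a switch, and $\mu$ for any other match.

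Put $q_0=\mu^{-s}$ and $q_1=\mu^{2s}$. Both lie in $(\lambda,\mu)$. Draw $x$ from a first-order Markov chain that repeats the symbol $a$ with probability $q_a/\mu$. Choose its initial distribution so that

$$A(\mu-q_a)\pi_a\le(q_a-\lambda)\pi_{\bar a},\qquad a=0,1.\tag{10}$$

This is possible if $A^2(\mu-q_0)(\mu-q_1)\le(q_0-\lambda)(q_1-\lambda)$. With $v=\mu^s$ and $A\mu^2=\mu+1$, this condition simplifies to
$$(\mu^2-v)(\mu v+1)-(\mu+1)^2(\mu-v^2)\ge0.$$
The left side vanishes at $v=1$, and its coefficients of $v$ and $v^2$ are positive. So the condition holds.

Consider the vector with entries $\mathbb E[W'(z)\mathbf 1\{x_{p(z)}=b\}]$, $b=0,1$. Reading a symbol $a$ applies a nonnegative linear map to it. This map sends $(\pi_a,\pi_{\bar a})$ to
$$\bigl(q_a\pi_a,\ A(\mu-q_a)\pi_a+\lambda\pi_{\bar a}\bigr),$$
which is at most $q_a(\pi_a,\pi_{\bar a})$ by (10). Hence $\mathbb E\,W'(z)\le\prod_jq_{z_j}=U_0(z)^{-s}$, and (8) follows. ∎

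## 4 Analysis of the outer code

We now prove Lemma 6. The *output* of the channel is cut into blocks of length $B$. For each block, every message $m$ is assigned a strategy $f_m$ as a function of the earlier blocks. When the block turns out to be $z$, the *score* $S_m$ increases by $\ln w_{f_m}(z)$. All scores start at zero.

We first choose the assignments so that two scores cannot both be large. We then show that the true message has a large score. We may assume $M\ge3$.

### 4.1 Assignment of strategies

Fix $\varepsilon$ and $B$ as in Lemma 6. Put $L=(B+1)\ln(1/\lambda)$, so that $|\ln w_f(z)|\le L$. Let $\delta=2^{-B-1}\exp(-4L)$ and $K=L^2/\delta$. Define

$$\Psi(S)=\max_\theta\sum_m\theta_m\bigl(S_m-\ln\theta_m-K\theta_m\bigr),$$

where $\theta$ ranges over probability vectors with all entries at most $1/2$. Then

$$\Psi(0)\le\ln M,\qquad\frac{S_m+S_{m'}}2\le\Psi(S)+K\quad\text{for }m\ne m'.\tag{11}$$

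**Proposition 1.** *For every score vector there is an assignment under which $\Psi$ increases by at most $\varepsilon B+2$, whatever the next block is.*

*Proof.* Let $\theta$ attain the maximum. Its entries are positive, because entropy has infinite slope at zero. Call $m$ *heavy* if $\theta_m>\delta$, and *light* otherwise. Let $\theta_*$ be the total mass of the light messages.

Split the heavy messages into two classes with masses $\Theta_0\ge\Theta_1$, making the difference as small as possible. If class $0$ has at least two members, each has mass at least $\Theta_0-\Theta_1$, and so $\Theta_0\le2\Theta_1$. Otherwise $\Theta_0\le1/2\le\Theta_1+\theta_*$. In both cases we can write
$$\Theta_0=\Theta'+s\theta_*,\qquad\Theta_1\le\Theta'\le2\Theta_1,\qquad0\le s\le1.$$

Give class $a$ the strategy that always sends $a$. Since $\lambda\mu^2\le1$, checking one symbol at a time gives

$$\Theta'\ln U_0(z)+\Theta_1\ln U_1(z)\le0.\tag{12}$$

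Give the light messages independent copies of the random strategy $f$ in (8) for this $s$. Put $G(z)=\mathbb E\,w_f(z)$. The sum $\sum_{m\text{ light}}\theta_mw_{f_m}(z)/G(z)$ has mean $\theta_*$ and variance at most $\delta\exp(4L)=2^{-B-1}$. By Chebyshev's inequality and a union bound, some choice makes this sum at most $\theta_*+1$ for all $z$. Fix such a choice.

Now let the block be $z$, and put $d_m=\ln(w_{f_m}(z)/G(z))$, so that $|d_m|\le2L$. Expand the objective defining $\Psi$ around $\theta$. Its linear term is nonpositive in every feasible direction. Hence $\Psi$ increases by at most

$$\ln G(z)+\max_{\theta'}\sum_m\Bigl[\theta'_md_m-\Bigl(\theta'_m\ln\frac{\theta'_m}{\theta_m}-\theta'_m+\theta_m\Bigr)-K(\theta'_m-\theta_m)^2\Bigr].$$

Both subtracted terms are nonnegative. For a light message, drop the quadratic term and maximize over $\theta'_m\ge0$. The result is $\theta_m(\exp(d_m)-1)$, and these values add up to at most $1$.

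For a heavy message, drop the other term and maximize. The result is at most $\theta_md_m+d_m^2/(4K)\le\theta_md_m+\delta$. There are at most $1/\delta$ heavy messages. By (12) and (8), the total increase is therefore at most

$$\theta_*\ln G(z)+\Theta_0\ln U_0(z)+\Theta_1\ln U_1(z)+2\le\theta_*\ln\bigl(G(z)U_0(z)^s\bigr)+2\le\varepsilon B+2.\qquad∎$$

### 4.2 Proof of Lemma 6

Fix one assignment from Proposition 1 for each sequence of earlier blocks.

**Encoding procedure:** While its feedback shows exactly $j-1$ complete blocks, the sender runs the strategy $f$ assigned to its message for block $j$. It starts at the time $i_0$ that comes $D+1$ steps after the transmission completing block $j-1$. For the first block, $i_0=1$.

Some output $u$ beyond block $j-1$ may precede time $i_0$. The sender treats $uy_{i_0},y_{i_0+1},\dots$ as the history of $f$. These strings are available when $f$ needs them, because $f$ has delay $D$.

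**Decoding procedure:** The receiver computes the scores from the complete blocks and returns the message with the largest score.

Let $m$ be the true message, and let block $j$ be complete and equal to $z$. Suppose it contains $g$ genuine symbols, and that $d$ lost transmissions begin while it is the first incomplete block. We claim that

$$w_f(z)\ge\lambda(\lambda/\mu)^{D+1}\cdot\mu^g\lambda^{B-g}(\lambda\mu)^d.\tag{13}$$

At most $D+1$ genuine symbols of the block precede time $i_0$. If the block is completed before that time, then $g\le D+1$, and (13) follows from $w_f(z)\ge\lambda^{B+1}$. Otherwise, cut the history of $f$ at the end of the block. The result has output $z$, at least $g-D-1$ genuine symbols and at most $d+1$ lost transmissions. So (13) follows from (7).

The weight of the whole transmission is at least $\mu^n\lambda^{\tau n}$. It is the product of the expressions (7) over the complete blocks, times a factor of at most $\mu^B$ for the remainder. There are at most $2n/B$ complete blocks. Hence
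$$S_m\ge n(\ln\mu+\tau\ln\lambda)-O(n/B)-B\ln\mu,$$
where the implied constant depends only on $D,\mu,\lambda$.

By Proposition 1, the final scores satisfy $\Psi(S)\le\ln M+2n(\varepsilon+2/B)$. By (11), decoding is correct whenever $S_m>\Psi(S)+K$. For large $n$, this holds with $n^{-1}\log M$ within $O(\varepsilon+1/B)$ of $\log\mu+\tau\log\lambda$. Letting $B\to\infty$ and $\varepsilon\to0$ completes the proof. ∎

## 5 Analysis for small fractions of errors

This section proves Theorem 3. The constants $C,C_0,C_1,C_2$ and all implied constants depend only on $D$, and $C$ may change from line to line. The parameter $\nu>0$ is sufficiently small in terms of $D$.

### 5.1 Upper bound

For $u\in\{0,1\}^{D+1}$, put
$$\chi(u)=2\cdot\mathbf 1\{u_1\ne u_2\}+\tfrac12\cdot\mathbf 1\{u\text{ is not alternating}\}.$$
For uniform $u$, the mean of $\chi(u)$ is $\rho_D$. Let $X(z)$ be the sum of $\chi$ over all windows of length $D+1$ in $z$.

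Let $u$ consist of the next $D+1$ input symbols. The adversary chooses at random among the available moves below.

1. Deliver $u_1$.
2. If $u_1\ne u_2$, delete $u_1$ and deliver $u_2\cdots u_{D+1}$.
3. If $u$ is not alternating, insert $\bar u_1$ and deliver $u$.

Their probabilities are $1$, $2\nu$ and $\nu/2$, each divided by $1+\nu\chi(u)$. Once fewer than $D+2$ symbols are needed to reach output length $B$, the adversary only delivers.

The output of move 2 is a prefix of $\bar u_1u$ only if $u$ is alternating. So the outputs of the available moves are prefix-free, and different sequences of moves give different strings $z$. The cost is at most $B$. A continuation has probability
$$2^{i-B}\nu^e\prod(1+\nu\chi(u))^{-1},$$
where the product runs over its random moves.

Apart from $O(e+1)$ exceptions, each window of $z$ is produced by $D+1$ consecutive moves of type 1. Such a window equals the string $u$ at the first of these moves. The probability is thus at most

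$$2^{i-B}\nu^e\exp\bigl(-\nu X(z)+C\nu(e+1)+C\nu^2B\bigr).\tag{14}$$

Split the windows into $D+1$ classes of disjoint windows. Hölder's inequality and Hoeffding's lemma give
$$Z:=2^{-B}\sum_z\exp(-\nu X(z))\le\exp(-\rho_D\nu B+C\nu^2B+C\nu).$$

Let $Q(z)=2^{-B}\exp(-\nu X(z))/Z$. Summing (14) over all continuations gives
$$1\le\sum Q(z)\,2^i\nu^e\exp\bigl(-\eta B+C\nu(e+1)\bigr),\qquad\eta=\rho_D\nu-C_0\nu^2.$$
Since $B\ge i-e$, the pair $(2\exp(-\eta),\ \nu\exp(C\nu))$ is enforceable.

In Lemma 4 we may therefore take $\ell(2\exp(-\eta))=(\eta/\rho_D)\exp(C\eta)$ for $0<\eta\le\eta_0(D)$, and $\ell(\mu)=2-\mu$ elsewhere. For small $\tau$, the supremum comes from the first range. Maximizing over $\eta>0$, we obtain
$$R_D(\tau)\le1-\frac{\tau}{\ln2}+\tau\log\frac{\tau}{\rho_D(1-C\tau)}=1-h(\tau)-\tau\log\rho_D+O(\tau^2).$$

### 5.2 Lower bound

The sender will make a deletion at the start of an alternating window produce the same output as an insertion. The two errors then count only once.

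A transmission is *faulty* if $y_i\ne c_i$. An *episode* begins at a faulty transmission outside all earlier episodes. It ends as soon as $2D+1$ consecutive transmissions have been free of faults.

**Encoding procedure:** The strategy $f_x$ sends $x_1,x_2,\dots$ in order. It reacts only when the first transmission of an episode has empty output. If that transmission carried $x_j$, the sender learns of it after sending $x_{j+D}$.

- If $x_j=\dots=x_{j+D}$, it sends this symbol one extra time.
- Otherwise, let $k\in[j,j+D)$ be the first index with $x_k\ne x_{k+1}$. If $x_k\cdots x_{k+D}$ is alternating, it repeats $x_{k+D-1}x_{k+D}$ directly after $x_{k+D}$. If not, it does nothing.

Every repetition is finished within its episode.

For $u\in\{0,1\}^{D+2}$, put
$$\psi(u)=\mathbf 1\{u_1\ne u_2\}+3\cdot\mathbf 1\{u\text{ is alternating}\}+\mathbf 1\{u_1\cdots u_D\text{ is not alternating}\}.$$
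Its mean for uniform $u$ is $\frac12+3\cdot2^{-D-1}+1-2^{1-D}=\rho_D$. Let $X'(z)$ be the sum of $\psi$ over all windows of length $D+2$ in $z$.

A history uses a prefix $v$ of $x$ and $r$ repeated symbols, where $i=|v|+r$ and $r\le2e$. Define
$$T_\nu(z)=\sum_v\max\,2^r\nu^e.$$
Here the maximum is over all $x$ and all histories of $f_x$ that have output $z$ and use exactly the prefix $v$. An empty maximum is zero.

**Proposition 2.** *For small $\nu$ and all $z\in\{0,1\}^B$, we have $T_\nu(z)\le C\exp(\nu X'(z)+C\nu^2B)$.*

*Proof.* We describe $v$ by edits of $z$ and give each edit a value. A finished episode of cost one that triggers the single repetition leaves the output unchanged. We discard its factor $2\nu\le1$. Every other finished episode of cost one is undone by one of three edits.

- (a) For an insertion, remove a symbol $z_j$. The value is $\nu$.
- (b) For a deletion with no reaction, put $\bar z_j$ in front of $z_j$, where $z_j\cdots z_{j+D-1}$ is not alternating. Here $z_j$ is the received copy of $x_{k+1}$. The value is $\nu$.
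- (c) For a deletion with two repeated symbols, remove $z_j$, where $z_j\cdots z_{j+D+1}$ is alternating. This window is $x_{k+1}\cdots x_{k+D}x_{k+D-1}x_{k+D}$. The value is $4\nu$.

Any remaining episode, of cost $e'$, is undone by replacing its output with its part of $v$. Both strings have length $O(e')$. Give this edit the value $(4\nu)^{e'}$. Here $e'\ge2$, except possibly for an unfinished last episode. The product of all values is at least $2^r\nu^e$.

The edits occupy disjoint intervals of $z$, with (a)–(c) occupying only position $j$. Take the edits of type (a) from right to left. Slide each to the right while the next symbol is equal to the removed one and unoccupied. This does not change $v$.

Group edits with adjacent intervals into maximal *clusters*. A cluster consisting of one edit of type (a) at $j<B$ now has $z_j\ne z_{j+1}$. If $z_j\cdots z_{j+D+1}$ is alternating, relabel it as type (c), which only increases its value.

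The value of a cluster is the product of the values of its edits. For $j\le B-D-1$, the possible clusters at $j$ consisting of one edit of types (a)–(c) have total value at most $\nu\psi(z_j\cdots z_{j+D+1})$.

There are at most $C^{e'}$ clusters of total cost $e'$ starting at a given position, each of value at most $(4\nu)^{e'}$. So those of cost at least two have total value $O(\nu^2)$ per position. The remaining clusters of cost one start within $O(1)$ of the end of $z$.

The clusters and $z$ determine $v$. Choosing at most one cluster at each starting position, we get
$$T_\nu(z)\le C\prod_{j\le B-D-1}\bigl(1+\nu\psi(z_j\cdots z_{j+D+1})+C\nu^2\bigr),$$
which implies the claim. ∎

Draw $x$ uniformly, conditioned on $x_1\cdots x_B$ having at least $B/3$ ones and satisfying $X'(x_1\cdots x_B)\le(\rho_D+\nu)B$. For large $B$, this event has probability at least $1/2$.

Consider a history with output $z\in\{0,1\}^B$ and cost $e$. Then $z$ is within $3e$ insertions and deletions of $v$, and hence within $6e$ of $x_1\cdots x_B$. Therefore $X'(z)\le(\rho_D+\nu)B+C_1e$. With $\nu_1=\nu\exp(C_1\nu)$, this gives
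$$\nu^e\le\nu_1^e\exp\bigl(\nu(\rho_D+\nu)B-\nu X'(z)\bigr).$$

Let $1<\mu<2$ and $\lambda=\mu\nu/2$. Since $i+e\ge B$, the weight of the history is at most $2^{|v|}(\mu/2)^B2^r\nu^e$. The string $x$ begins with $v$ with probability at most $2\cdot2^{-|v|}$. Summing over $v$ and applying Proposition 2, we obtain

$$
\begin{aligned}
\mathbb E\,w_{f_x}(z)&\le2(\mu/2)^B\exp\bigl(\nu(\rho_D+\nu)B-\nu X'(z)\bigr)\,T_{\nu_1}(z)\\
&\le C(\mu/2)^B\exp\bigl((\rho_D\nu+C_2\nu^2)B\bigr).
\end{aligned}
$$

Take $\mu=2\exp(-\rho_D\nu-C_2\nu^2)$. Then $\mathbb E\,w_{f_x}(z)\le C$, and $\lambda\mu^2\le1$ for small $\nu$.

It remains to include the factor $U_0(z)^s$ in (8). If $|z|_1\ge B/6$, then $U_0(z)\le2^B\lambda^{B/6}\le1$. Otherwise every history with output $z$ has $e\ge B/36$. Using $i\le B+e$, we then get
$$U_0(z)^s\,w_{f_x}(z)\le4^B(2\lambda)^{B/36}\le1.$$

So Lemma 6 applies. With $\nu=\tau/\rho_D$ it gives
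$$R_D(\tau)\ge\log\mu+\tau\log\lambda=1-h(\tau)-\tau\log\rho_D+O(\tau^2).$$
This completes the proof of Theorem 3. ∎

## 6 Conclusion

The rate found in [4] requires instantaneous feedback at every error fraction $0<\tau<1/2$. A fixed delay preserves both the threshold $1/2$ and the linear decay of the rate near it. For delay one and $\tau\le1/9$, the optimal rate is attained by second-order Markov strings with retransmission, combined with the outer code of Section 4.

The value of $R_1(\tau)$ for $1/9<\tau<1/2$ remains open. The restriction $\tau\le1/9$ comes only from the converse, and we do not claim that it is sharp. It would also be interesting to find an exact formula for some $D\ge2$, and to decide whether the slope of $R_D$ at $1/2$ has order $1/D$.

## References

[1] *Berlekamp E.R.* Block coding with noiseless feedback. PhD Thesis, Massachusetts Institute of Technology, 1964.

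[2] *Zigangirov K.Sh.* On the number of correctable errors for transmission over a binary symmetrical channel with feedback // Problems Inform. Transmission. 1976. V. 12. № 2. P. 85–97.

[3] *Horstein M.* Sequential transmission using noiseless feedback // IEEE Trans. Inform. Theory. 1963. V. 9. № 3. P. 136–143.

[4] *Maringer G., Polyanskii N., Vorobyev I., Welter L.* Feedback insertion-deletion codes // arXiv:2010.15928.

[5] *Con R., Doron D., Ribeiro J.* The insertion list-decoding capacity and an improved bound on the deletion list-decoding capacity // arXiv:2607.03989.

[6] *Gupta M., Guruswami V., Zhang R.Y.* Binary error-correcting codes with minimal noiseless feedback // arXiv:2212.05673.

[7] *Joshi P., McMorrow D., Zhang Y., Budkuley A.J., Jaggi S.* Efficient and rate-optimal list-decoding in the presence of minimal feedback // arXiv:2511.04088.

[8] *Huleihel B., Sabag O., Permuter H.H.* Capacity of finite-state channels with delayed feedback // IEEE Trans. Inform. Theory. 2024. V. 70. № 1.

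[9] *Bukh B., Guruswami V., Håstad J.* An improved bound on the fraction of correctable deletions // IEEE Trans. Inform. Theory. 2017. V. 63. № 1. P. 93–103.

[10] The zero-rate threshold for adversarial binary deletions // arXiv:2612.22047.

[11] *Zong Y.* Fixed-length feedback reliability of finite discrete memoryless channels // arXiv:2612.28071.

[12] *Warmuth M.K., Kuzmin D.* Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension // J. Mach. Learn. Res. 2008. V. 9. P. 2287–2320.
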